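# On the equivalence between nonconvexly regularized problems and their smooth reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Birgin, Martínez, and Ramos showed that a problem with a concave, invertible penalty term has the same local and global minimizers as a smooth constrained problem with auxiliary variables. Here this theorem is proved by one change of variables, which splits the reformulation into the original problem and an unrelated trivial one. Both implications, local and global, follow together. The proof requires only that the penalized functions be continuous and that the penalty be continuous, null on the negative half-line, and an increasing bijection of the nonnegative half-line. A direct proof of the associated optimality condition is also given.

**Key words:** Nonconvex regularization, smooth reformulation, slack variables, optimality conditions.

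## 1 Introduction

A nonsmooth term is often removed from an objective function by replacing it with a new variable and a new constraint. One must then check that no minimizer has been lost or created. For local minimizers this is a real issue, since auxiliary variables may produce spurious ones [2].

Let $\mathcal C\subset\mathbb R^n$, $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^d$, and $\sigma>0$. Let $\pi:\mathbb R\to\mathbb R_+$ be a penalty that vanishes for $t\le0$ and whose restriction to $\mathbb R_+$ has an inverse $\pi^{-1}:\mathbb R_+\to\mathbb R_+$. A typical choice is $\pi(t)=(t_+)^q$ with $0<q<1$. Birgin, Martínez, and Ramos [5] replace the problem

$$
\text{Minimize }\ \Psi(x):=f(x)+\sigma\sum_{j=1}^d\pi(g_j(x))\ \text{ subject to }\ x\in\mathcal C \tag{1}
$$

with

$$
\begin{array}{ll}
\text{Minimize} & \Phi(x,y):=f(x)+\sigma\sum_{j=1}^d y_j\\[2pt]
\text{subject to} & x\in\mathcal C,\quad y\ge0,\quad g_j(x)-\pi^{-1}(y_j)\le0\ \text{ for } j=1,\dots,d.
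\end{array} \tag{2}
$$

Their main result [5, Thm. 2.1] assumes that $f$ and $g$ are smooth and that $\pi$ is continuous, concave and strictly increasing on $\mathbb R_+$, and suitably differentiable. It says that the local (global) minimizers of (2) are exactly the pairs $(x^*,y^*)$ in which $x^*$ is a local (global) minimizer of (1) and $y_j^*=\pi(g_j(x^*))$ for all $j$.

The proof in [5] has three parts. A perturbation of $y^*$ shows that $y_j^*=\pi(g_j(x^*))$, an argument with nested neighborhoods gives one implication, and a chain of inequalities gives the other. The global case is left as analogous. General frameworks for such transfers also treat the two directions separately. They rely on openness of a parametrization (Levin, Kileel, and Boumal [9]) or on lower hemicontinuity of a solution map (Kolb, Müller, Bischl, and Rügamer [8]).

The proof given here does not transfer minimizers in each direction. It observes that, in the variables $x$ and $s_j=y_j-\pi(g_j(x))$, problem (2) *is* problem (1) placed next to the minimization of $\sigma\|s\|_1$ over $s\ge0$. The whole theorem is read off from this form, with no radii, sequences, or set-valued maps.

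The ingredients are classical. Problem (2) is an epigraph reformulation; Stein [10] surveys these, including a version that treats summands separately. Slack variables and changes of variables are textbook devices [6, §4.1.3]. It is folklore that the epigraph of a continuous function is homeomorphic to a product, and that homeomorphisms preserve local minimizers (the latter is used, for example, in [7, Prop. 2.2]). Our contribution is to combine these facts so that (2) decouples. We do not know of an earlier proof of the theorem along these lines, although so elementary an observation may have been made in other settings.

Section 2 contains the complete proof of the main theorem. Section 3 derives the optimality condition of [5] without auxiliary variables. Section 4 writes out the standard argument for the complexity bound, whose proof in [5] is a reference to [4]. Section 5 gives closing comments.

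**Notation.** We write $t_+=\max\{0,t\}$. This operation and all inequalities act componentwise on vectors. The symbol $\|\cdot\|$ stands for any fixed norm, and $P(x):=(\pi(g_1(x)),\dots,\pi(g_d(x)))$.

## 2 Reformulation

In this section $f$ and $\mathcal C$ are arbitrary. Our only assumption is implied by the hypotheses of [5, Thm. 2.1].

**Assumption A1.** *The functions $g$ and $\pi$ are continuous, $\pi(t)=0$ for $t\le0$, and $\pi$ restricts to an increasing bijection of $\mathbb R_+$ onto itself.*

**Theorem 2.1.** *Under Assumption A1, $(x^*,y^*)$ is a local (global) minimizer of (2) if and only if $x^*$ is a local (global) minimizer of (1) and $y^*=P(x^*)$.*

*Proof.* The constraints on $y_j$ in (2) say that $y_j\ge0$ and $g_j(x)_+\le\pi^{-1}(y_j)$. Applying $\pi$, they amount to $y_j\ge P_j(x)$. Substitute $y=P(x)+s$. The map $(x,s)\mapsto(x,P(x)+s)$ and its inverse $(x,y)\mapsto(x,y-P(x))$ are continuous, so this substitution preserves local and global minimizers. It turns (2) into

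$$
\text{Minimize }\ \Psi(x)+\sigma\|s\|_1\ \text{ subject to }\ x\in\mathcal C,\quad s\ge0. \tag{3}
$$

Nothing couples $x$ and $s$ in (3). Hence $(x^*,s^*)$ is a local (global) minimizer if and only if $x^*$ is one for $\Psi$ on $\mathcal C$ and $s^*$ is one for $\sigma\|s\|_1$ on $\mathbb R^d_+$: freeze either variable for necessity, and add the two inequalities for sufficiency. The condition on $s^*$ means $s^*=0$, because $0$ has the least norm and shrinking a nonzero vector lowers its norm. $\square$

The same proof, with strict inequalities, shows that strict local minimizers correspond as well.

It also covers a continuous penalty that increases strictly from $\mathbb R_+$ onto a bounded interval $[0,b)$, such as the fraction penalty $t_+/(1+t_+)$. In that case (2) carries the implicit constraints $y_j<b$. They select a relatively open subset of the feasible set of (3) that contains $\mathcal C\times\{0\}$. Neither the local minimizers nor the infimum change, so the global minimizers do not change either.

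## 3 Optimality conditions

From now on we also use the differentiability hypotheses of [5].

**Assumption A2.** *We have $\mathcal C=\{x\mid H(x)=0,\ G(x)\le0\}$, and $f$, $g$, $H$, and $G$ are continuously differentiable. Moreover, $\pi$ is continuously differentiable on $(0,\infty)$, and $\pi^{-1}$ is differentiable on $\mathbb R_+$ (from the right at $0$).*

The next result is [5, Thm. 3.1]. It is deduced there from (2) through several intermediate problems, but it follows directly from (1).

**Theorem 3.1.** *Suppose that Assumption A1 holds and that $x^*$ is a local minimizer of (1). Put $J=\{j\mid g_j(x^*)=0\}$ and $K=\{j\mid g_j(x^*)>0\}$. Then $x^*$ is a local minimizer of*

$$
\text{Minimize }\ f(x)+\sigma\sum_{j\in K}\pi(g_j(x))\ \text{ subject to }\ x\in\mathcal C,\quad g_j(x)\le0\ \text{ for } j\in J. \tag{4}
$$

*If Assumption A2 also holds and the constraints of (4) satisfy a constraint qualification at $x^*$, then $x^*$ is a KKT point of (4).*

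*Proof.* The feasible set of (4) contains $x^*$ and lies in $\mathcal C$. Its points near $x^*$ satisfy $g_j(x)\le0$ for all $j\notin K$, by feasibility if $j\in J$ and by continuity otherwise. At these points the objective of (4) equals $\Psi$, which proves the first claim. Under Assumption A2, problem (4) is continuously differentiable near $x^*$, so a constraint qualification yields the KKT conditions. $\square$

We will also need the approximate KKT conditions [1], in the form used in [5]. Consider the minimization of $\varphi(z)$ subject to $h_{\rm E}(z)=0$ and $h_{\rm I}(z)\le0$. A point $z$ is an *$(a/b/c)$-AKKT point* if there are multipliers $\lambda$ and $\mu\ge0$ such that

$$
\|h_{\rm E}(z)\|_\infty\le a,\qquad \|h_{\rm I}(z)_+\|_\infty\le a,\qquad \mu_i\le b\ \text{ whenever }[h_{\rm I}(z)]_i<-a,
$$

and

$$
\|\nabla\varphi(z)+\nabla h_{\rm E}(z)\lambda+\nabla h_{\rm I}(z)\mu\|\le c. \tag{5}
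$$

The objective function appears only in (5).

## 4 Model-intensive algorithms

The argument of this section is the standard one of [3, 4]. It is included for completeness, and no novelty is claimed for it.

Write $z=(x,y)$. Let $D_\delta$ be the set of points with $y\ge0$ that violate each remaining constraint of (2) by at most $\delta$. Let $M_k$ be a differentiable model of $\Phi-\Phi(z^k)$, and put

$$
m_{k,\rho}(z):=M_k(z)+\rho\|z-z^k\|^{p+1}.
$$

**Algorithm 4.1** ([5]). The data are an integer $p\ge1$, positive numbers $\eta,\alpha,\theta,\rho_{\min}$, factors $\tau_2\ge\tau_1>1$, and $z^0=(x^0,P(x^0))\in D_{\eta/4}$. For $k=0,1,\dots$, let $\eta_k=\eta(k+1)/(k+2)$ and proceed as follows.

**Step 1.** Start with $\rho=0$.

**Step 2.** Find a trial point $z\in D_{\eta_k}$ with $m_{k,\rho}(z)\le0$.

**Step 3.** If $\Phi(z)\le\Phi(z^k)-\alpha\|z-z^k\|^{p+1}$, end the iteration with $z^{k+1}=z$ and $\rho_k=\rho$. If not, replace $\rho$ with $\max\{\rho_{\min},\tau\rho\}$ for some $\tau\in[\tau_1,\tau_2]$ and return to Step 2.

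Fix $L>0$ and let $r_k=\|z^{k+1}-z^k\|$. The following condition on iteration $k$ collects Assumptions A4–A6 of [5].

**Assumption A3.**

*(a) Every trial point satisfies $\Phi(z)\le\Phi(z^k)+M_k(z)+L\|z-z^k\|^{p+1}$.*

*(b) $\|\nabla\Phi(z^{k+1})-\nabla M_k(z^{k+1})\|\le Lr_k^p$.*

*(c) The function $\|\cdot\|^{p+1}$ is continuously differentiable, and $z^{k+1}$ is an $(\eta_k/\eta/\theta r_k^p)$-AKKT point for minimizing $m_{k,\rho_k}$ under the constraints of (2).*

Let $\kappa=\max_{v\ne0}\|v\|^2/\|v\|_2^2$, which equals $1$ for the Euclidean norm, and define

$$
\bar\rho=\max\{\rho_{\min},\tau_2(L+\alpha)\},\qquad c=L+\theta+\kappa(p+1)\bar\rho.
$$

**Theorem 4.1.** *Suppose that Assumptions A1 and A2 hold, and let $\varepsilon>0$ and $\Phi_{\rm target}\le\Phi(z^0)$. Among the iterations of Algorithm 4.1 that satisfy Assumption A3, at most*

$$
\left\lfloor\frac{\Phi(z^0)-\Phi_{\rm target}}{\alpha}\left(\frac c\varepsilon\right)^{(p+1)/p}\right\rfloor \tag{6}
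$$

*produce a point $z^{k+1}$ that has $\Phi(z^{k+1})>\Phi_{\rm target}$ and is not an $(\eta_k/\eta/\varepsilon)$-AKKT point of (2). An iteration that satisfies Assumption A3(a) evaluates $\Phi$ at no more than*

$$
2+\max\left\{0,\left\lceil\log_{\tau_1}\frac{L+\alpha}{\rho_{\min}}\right\rceil\right\} \tag{7}
$$

*trial points.*

*Proof.* By (a) and Step 2, a trial point satisfies $\Phi(z)\le\Phi(z^k)-(\rho-L)\|z-z^k\|^{p+1}$. It can therefore be rejected only if $\rho<L+\alpha$. This gives $\rho_k\le\bar\rho$. It also gives (7), since the $i$-th positive value of $\rho$ is at least $\tau_1^{i-1}\rho_{\min}$.

Let $u$ be the gradient of $\|\cdot\|^{p+1}$ at $z^{k+1}-z^k$. By the triangle inequality, the derivative in the direction $u$ satisfies $\|u\|_2^2\le(p+1)r_k^p\|u\|$, whence $\|u\|\le\kappa(p+1)r_k^p$. Keep the multipliers from (c), and replace $\nabla m_{k,\rho_k}=\nabla M_k+\rho_ku$ with $\nabla\Phi$ in (5). By (b), $z^{k+1}$ is an $(\eta_k/\eta/cr_k^p)$-AKKT point of (2).

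Each iteration being counted thus has $cr_k^p>\varepsilon$, so it lowers $\Phi$ by at least $\alpha(\varepsilon/c)^{(p+1)/p}$ while leaving it above $\Phi_{\rm target}$. No iteration raises $\Phi$, and (6) follows. $\square$

For the Euclidean norm and $\rho_{\min}<\tau_2(L+\alpha)$, (6) is the iteration bound of [5, Thm. 4.1], and (7) is at most the evaluation bound $\lceil\log_{\tau_1}(\tau_2(L+\alpha)/\rho_{\min})\rceil+1$ stated there. In other cases our constants may be larger. Some restriction on $\rho_{\min}$ is implicit in [5], because that evaluation bound is not positive when $\rho_{\min}\ge\tau_1\tau_2(L+\alpha)$.

## 5 Final remarks

Under Assumption A1, problems (2) and (3) are one problem written in two coordinate systems. The coordinates $(x,y)$ make it smooth when the data and $\pi^{-1}$ are smooth, and the coordinates $(x,s)$ make it separable. Minimizers depend only on function values and neighborhoods, so they can be identified in the second system. This explains why concavity and differentiability play no part in Theorem 2.1.

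The change of coordinates need not be differentiable where some $g_j$ vanishes, so it does not by itself relate the stationary points of the two problems.
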